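\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\E{\mathcal{E}}
\def\LL{\mathcal{L}}
\def\PP{\mathcal{P}}
\def\RR{\mathcal{R}}
\def\OO{\mathcal{O}}
\def\Ex{\mathbb{E}}
\def\1{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\LARGE \bf Minimal causal models for consensus in clustered
directed networks with time-varying topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many states are needed to follow the slow
motion of a clustered consensus network whose weights are revealed as
time passes. The $n$ agents form $m$ strongly connected clusters and
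start in local agreement. The internal topology moves arbitrarily in a
compact set. Every cluster receives external links, whose weights are of
order $\eps$ and move independently in intervals. The known aggregate
model has $m$ states, but its coefficients depend on the future of the
network. We show that the least order of a continuous deterministic
causal model whose worst-case error vanishes with $\eps$ is an explicit
rank $d^*$. A linear model of this order has error $O(\eps)$ on the slow
time scale. Below this order the error stays away from zero, even for
nonlinear and time-varying models. One has $d^*=m$ for balanced clusters,
but $d^*=n$ for generic weights if one directed link per cluster
fluctuates: the time scales separate, and yet no state can be removed.
For a family of dense networks, the optimal error with $d$ states is of
order $1-d/n$ as $\eps\to0$. We then construct a randomized model. For
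given accuracy, weight bound and local mixing time, its memory is
logarithmic in $n$ and $1/\eps$, and linear in a parameter $\kappa$ which
measures how much influence can shift inside a cluster. The linear
dependence on $\kappa$ is necessary in the worst case.
\end{abstract}

\section{Introduction}

The purpose of time scale modeling is to replace a large network by a
small dynamical system. When strongly coupled clusters interact weakly,
each cluster stays close to a local agreement, and one expects a single
variable per cluster to describe the motion. For fixed undirected graphs
this is the theory of slow coherency \cite{CK,BA,RDB}. Clustering methods
also exist for fixed directed graphs \cite{CS}.

Martin, Mor\u{a}rescu and Ne\v{s}i\'c \cite{MMN} showed that the time
scales still separate when the network is both directed and time-varying.
Their aggregate variable weights each agent by its influence on the value
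that its cluster would eventually reach in isolation. This influence
depends on all future internal weights, and it solves a backward equation
with one state per agent. They compute it in special cases, such as
internal weights that are constant up to a common factor. One is left
with the question of whether the dimension has really been reduced. Can
some small system, fed with the weights as they occur, reproduce the slow
motion?

We answer this question when the internal topology ranges over a compact
set of strongly connected clusters and the external weights range over
independent intervals. There are three conclusions.
\begin{itemize}
\item {\bf The minimal order is an explicit rank.} This holds among all
continuous deterministic causal models, and a linear model attains it.
\item {\bf Generically, no state can be removed.} Switching between two
topologies that differ on one link per cluster is enough.
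\item {\bf Randomization restores the reduction} for quickly mixing
clusters with bounded weights, provided that no agent can gain much more
than its share of influence. Without this proviso, memory linear in the
number of agents can be necessary.
\end{itemize}

Minimal orders for the exact reproduction of an input-output map are
given by realization theory \cite{Pet,Sus}, and our rank is a Hankel rank
of that kind. Approximate reduction of switched systems is studied, for
instance, in \cite{SU}. For singularly perturbed switched systems,
differential inclusions are used to bound the possible slow motions
\cite{CHMS}, but they do not predict the motion caused by a given signal.
The Borsuk--Ulam theorem is a standard source of lower bounds for
continuous encodings \cite{DHM,FMZ}. The difficulty here is that the fast
states have size $O(\eps)$, so forgetting them once costs only $O(\eps)$.
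Our main step forces an arbitrary model to forget them about $1/\eps$
times, with losses that all have the same sign. Other borrowed ideas are
credited where they are used.

Section~\ref{sec:pre} describes the setting and states the results.
Section~\ref{sec:model} builds the minimal model, and
Section~\ref{sec:lower} proves its minimality. Randomized models are
treated in Section~\ref{sec:rand}, and dense networks in
Section~\ref{sec:ill}.

\textbf{Notation.} We write $\|\cdot\|$ for the infinity norm and $e_i$
for the coordinate vectors. For a vector $z$, $\osc z=\max_iz_i-\min_iz_i$,
and $\omega(z)$ is the largest oscillation of $z$ within a cluster. The
unit sphere of $\R^{d+1}$ is $S^d$. The Borsuk--Ulam theorem states that
every continuous map $S^d\to\R^d$ takes the same value at some pair of
antipodal points.

\section{Preliminaries}\label{sec:pre}

\subsection{Model statement}

The agents $1,\dots,n$ are partitioned into clusters $\C_1,\dots,\C_m$,
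with $m\ge2$. Agent $i$ belongs to $\C_{k(i)}$ and obeys
\[
\dot x_i=\sum_{j\in\C_{k(i)}}\!\!a_{ij}(t)(x_j-x_i)
+\eps\!\!\sum_{j\notin\C_{k(i)}}\!\!b_{ij}(t)(x_j-x_i),
\]
where the weights are nonnegative and $0<\eps\le1$. We say that $i$
listens to $j$ with the corresponding weight. In terms of the internal
and external Laplacians,
\begin{equation}\label{eq:net}
\dot x=-\big(L^I(t)+\eps L^E(t)\big)x,\qquad x(0)=Hy^0 .
\end{equation}
Here $(Hy)_i=y_{k(i)}$ and $y^0\in[0,1]^m$. The clusters start in local
agreement, so our lower bounds owe nothing to an initial boundary layer.

\subsection{Framework assumptions}

The first two assumptions hold throughout the paper.

\begin{assumption}[Internal weights]\label{as:1}
The matrix $L^I(t)$ ranges over a compact set $\LL$ of block-diagonal
Laplacians, each of which is strongly connected on every cluster.
\end{assumption}

\begin{assumption}[External weights]\label{as:2}
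The weights $b_{ij}$ vanish outside a set $\E$ of links. For
$(i,j)\in\E$, $b_{ij}(t)$ ranges over $[b^-_{ij},b^+_{ij}]$, where
$0\le b^-_{ij}<b^+_{ij}$ and $\sum_jb^+_{ij}\le1$. Every cluster contains
a \emph{port}, that is, an agent $i$ with $(i,j)\in\E$ for some $j$.
\end{assumption}

A \emph{network} is given by the clusters, $\LL$, $\E$ and these
intervals, which may be arbitrarily narrow. A \emph{signal} is any
piecewise continuous $u=(L^I,L^E)$ that meets the constraints. The next
assumption is needed only on an infinite horizon.

\begin{assumption}[Global connectivity]\label{as:3}
All $b^-_{ij}$, $(i,j)\in\E$, are positive, and $\E$ induces a strongly
connected graph on the clusters.
\end{assumption}

Together, these conditions imply Assumptions 1--3 of \cite{MMN}, with
$\eps$ multiplied by a constant. Let $\Phi(t,s)$, $t\ge s$, be the
transition matrix of $\dot z=-L^I(t)z$. It is block-diagonal and
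stochastic. The following lemma is a uniform version of known convergence
results \cite{HT,MG}, and is proved in the Appendix.

\begin{lemma}\label{l:mix}
There is $\tau\ge1$ such that, for all signals,
\begin{equation}\label{eq:mix}
\omega(\Phi(t,s)z)\le2^{-\lfloor(t-s)/\tau\rfloor}\omega(z).
\end{equation}
Under Assumption~\ref{as:3} there is $T_0\ge1$, independent of $\eps$ and
of the signal, such that the dynamics \eqref{eq:net} at least halves the
oscillation of any vector in time $T_0/\eps$.
\end{lemma}

As $t\to\infty$, the $k$-th block of $\Phi(t,s)$ therefore tends to
$\1q^k(s)^\top$ for a probability vector $q^k(s)$. These are the weights
introduced in \cite{MMN}. We call the entry $q_i(s)$ the \emph{influence}
of agent $i$, and set $J=\mathrm{diag}((q^1)^\top,\dots,(q^m)^\top)$.
Then
\begin{equation}\label{eq:J}
J(s)=J(t)\Phi(t,s),\qquad \dot J=JL^I,\qquad JH=I .
\end{equation}
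We fix some $L_0\in\LL$ and write $J_0$ for the value of $J$ when
$L^I\equiv L_0$.

\subsection{Causal models}

A \emph{causal model} has a state $\xi_l$ in a set $X$ at each integer
time $l$. The state $\xi_0$ is a function of $y^0$, and
\[
\xi_{l+1}=\varphi_l\big(\xi_l,u|_{[l,l+1)}\big),\qquad
\hat y(l)=\psi_l(\xi_l)\in\R^m .
\]
All these maps may depend on the network and on $\eps$.

The model has \emph{order $d$} if $X=\R^d$ and each $\varphi_l$ is
continuous, with the uniform norm on signals. This covers every forward
complete equation $\dot\xi=f(t,\xi,u(t))$ with $f$ locally Lipschitz. The
model has \emph{$B$ bits} if $|X|\le2^B$, and then no continuity is
required. A \emph{randomized} model may use fresh random numbers at each
step. The signal is chosen independently of these numbers.

The \emph{error} at time $t$ is $\|x(t)-H\hat y(t)\|$. The
\emph{worst-case error} of a deterministic model is the supremum of the
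error over all signals, all $y^0$ and all integers $t\le1/\eps$. Its
infimum over the models of order $d$ is denoted by $E_d(\eps)$.

\subsection{Contributions}

Let $\PP$ be the span of the vectors $e_i$ for which $i$ is a port. Let
$\RR$ be the smallest subspace that contains $\PP$ and is invariant under
every $L\in\LL$. Let $\OO$ be the smallest subspace that contains the
columns of $J_0^\top$ and is invariant under every $L^\top$, $L\in\LL$.
Define
\begin{equation}\label{eq:dstar}
d^*=\dim\RR-\dim(\RR\cap\OO^\perp).
\end{equation}
This is the rank of the scalar product on $\OO\times\RR$. We can thus
choose $U,V\in\R^{n\times d^*}$, with columns in $\OO$ and $\RR$
respectively, such that $U^\top V=I$. The reduced system is
\begin{equation}\label{eq:red}
\begin{split}
\dot\xi&=-U^\top\big(L^I(t)+\eps L^E(t)HJ_0\big)V\xi,\\
\xi(0)&=U^\top Hy^0,\qquad \hat y=J_0V\xi .
\end{split}
\end{equation}
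Its coefficients involve only the present weights.

\begin{theorem}\label{th:order}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold.

(i) If $T\ge1$ and $\eps\le1/(64\tau T)$, the error of \eqref{eq:red} is
at most $36\eps\tau T$ on $[0,T/\eps]$, for every signal and every $y^0$.
Under Assumption~\ref{as:3} and with $T=T_0$, this bound holds for all
$t\ge0$.

(ii) If $d<d^*$, then $\liminf_{\eps\to0}E_d(\eps)>0$.

In particular, $E_d(\eps)\to0$ if and only if $d\ge d^*$.
\end{theorem}

\begin{corollary}\label{cor}
One has $m\le d^*\le n$, and the following hold.

(i) $d^*=m$ if and only if the influence of each port is the same for all
signals. This is the case when all $L\in\LL$ are balanced, meaning that
$\1^\top L=0$.

(ii) Fix a strongly connected directed graph on each cluster, and select
one link in each cluster that has at least two agents. For almost every
choice of positive weights on these graphs, with Laplacian $L_0$, the
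following is true. If $\LL$ contains $L_0$ and a Laplacian whose weights
differ from those of $L_0$ exactly on the selected links, then $d^*=n$,
wherever the ports are.
\end{corollary}

\begin{remark}
There is no conflict with \cite{MMN}, where one smooth signal is given in
advance and its long-time average is available to the model. Here one
model must serve all signals, including those that switch on the fast
time scale.
\end{remark}

A different quantity appears for randomized models. Let $\Lambda\ge1$
bound the internal row sums $\sum_ja_{ij}$, and set
\[
\mu_i=\sup_{\text{signals}}q_i(0),\qquad
\kappa=\max_k\sum_{i\in\C_k}\mu_i .
\]
Then $\mu_i>0$ and $1\le\kappa\le\max_k|\C_k|$. Balanced clusters have
$\kappa=1$.

\begin{theorem}\label{th:rand}
There is an absolute constant $C$ with the following property. Let
$T\ge1$, $0<\delta<1$ and $\eps\le\delta^4/(Cm\Lambda\tau T^4)$. Then
there is a randomized causal model with at most
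\[
Cm\big(\kappa\Lambda^2\tau^2T^4\delta^{-4}\log n+\log(1/\eps)\big)
\]
bits such that, for each signal and each $y^0$, with probability at least
$1-\delta$ the error is at most $\delta$ throughout $[0,T/\eps]$.
\end{theorem}

Say that a randomized model \emph{succeeds} if, for each signal and each
$y^0$, with probability at least $2/3$ its error is at most $1/20$ at all
integer times $t\le1/\eps$.

\begin{theorem}\label{th:randlow}
There are two-cluster networks satisfying
Assumptions~\ref{as:1}--\ref{as:3} with the following properties.

(i) For every $\eps$ below an absolute constant and every integer
$w\ge1$, there is one with $n=2w+3$, two external links, $\Lambda=2$ and
$\tau=O(\log\frac1\eps\log\log\frac1\eps)$, on which a successful model
needs more than $w/6\ge\kappa/24$ bits.

(ii) For every $K>1$ there is a sequence of such networks and of values
of $\eps$, with $n\to\infty$, $\eps\tau\to0$ and $a_{ij}\le Ka_{ji}$ at
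all times, on which a successful model needs $\Omega(n/\log\log n)$ bits.
\end{theorem}

On the networks of (i), Theorem~\ref{th:rand} is thus optimal up to
factors polylogarithmic in $n$ and $1/\eps$. Part (ii) shows that an
arbitrarily small departure from symmetry can require nearly linear
memory.

The positive limit in Theorem~\ref{th:order}(ii) depends on the network.
The last result shows that the obstruction need not fade as the network
grows. Fix $0<\eta\le1$. The \emph{dense network} has two clusters of
$n/2$ agents, matched in pairs $\{i,i'\}$ across the clusters, and
\begin{equation}\label{eq:dense}
\dot x_i=g_i(t)(\bar x_{k(i)}-x_i)+\eps b_i(t)(x_{i'}-x_i).
\end{equation}
Here $\bar x_k$ is the mean over $\C_k$, $g_i\in[1,1+\eta]$ and
$b_i\in[1/2,1]$.

\begin{theorem}\label{th:dense}
There are $c_\eta,\eps_\eta>0$, depending only on $\eta$, such that for
the dense network, $\eps\le\eps_\eta$ and $2\le d<n$,
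\[
c_\eta\Big(1-\frac dn\Big)-2\eps\le E_d(\eps)
\le16\Big(1-\frac dn\Big)+4\eps .
\]
A deterministic model with $n/4$ bits has worst-case error at least
$c_\eta/5-2\eps$. In contrast, Theorem~\ref{th:rand} applies with
$\kappa\le2$, $\Lambda=2$ and $\tau=1$, for every $n$.
\end{theorem}

\section{Causal two time-scale modeling}\label{sec:model}

\subsection{Aggregate state}

We shall often use $\|L^Ez\|\le\osc z\le2\|z\|$. Suppose that $P$ and
$P'$ are $m\times n$ matrices whose $k$-th rows are probability vectors
on $\C_k$, as is true of $J$, $J_0$ and $J_0\Phi$. Then
\begin{equation}\label{eq:avg}
\|z-HPz\|\le\omega(z),\qquad\|(P-P')z\|\le\omega(z),
\end{equation}
and $PL^EH$ is a Laplacian with diagonal entries at most $1$.

\begin{lemma}\label{l:basic}
The solution of \eqref{eq:net} stays in $[0,1]^n$ and satisfies
$\frac{d}{dt}(Jx)=-\eps JL^Ex$, as well as
\[
\|x(t)-Hy^0\|\le\eps t,\qquad\omega(x(t))\le4\eps\tau .
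\]
\end{lemma}

\begin{proof}
The transition matrices of \eqref{eq:net} are stochastic, which gives the
first claim. The second follows from \eqref{eq:J}. For the two bounds,
write
\[
x(t)=Hy^0-\eps\int_0^t\Phi(t,s)L^E(s)x(s)\,ds,
\]
and use $\|L^Ex\|\le1$, \eqref{eq:mix} and
$\int_0^\infty2^{-\lfloor s/\tau\rfloor}ds=2\tau$.
\end{proof}

\subsection{Reachable and observable disagreement}

The space $\RR$ contains what the ports can store in the clusters, and
$\OO$ describes what future topologies can recover. Part (c) below is the
single-signal reachability property of switched systems \cite{SGL}. We
include a short proof.

\begin{lemma}\label{l:spaces}
(a) $\OO$ is spanned by the columns of the matrices $J(0)^\top$ of all
signals. In particular it does not depend on $L_0$.

(b) The range of $H$ lies in $\RR$.

(c) There are an integer $h_1$ and an internal signal on $[0,h_1)$ for
which the vectors $\int_0^{h_1}\Phi(h_1,s)f(s)\,ds$, with $f$ piecewise
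constant and $\PP$-valued, fill $\RR$.
\end{lemma}

\begin{proof}
(a) Since $J(0)=\lim_{t\to\infty}J_0\Phi(t,0)$, the span lies in $\OO$.
Conversely, it contains the columns of $J_0^\top$. Inserting a constant
piece $L$ at the start of a signal shows that the span is invariant under
$e^{-tL^\top}$, hence under $L^\top$.

(b) If $i\in\C_k$ is a port, then $e^{-tL_0}e_i\in\RR$ tends to a
positive multiple of the indicator vector of $\C_k$.

(c) For a piecewise constant internal signal of finite length, call the
subspace of these integrals its range. The range lies in $\RR$. It
contains $\PP$, as one sees from short pulses at the final time. Choose a
signal whose range $\mathcal W$ has maximal dimension. If it is prolonged
by a piecewise constant signal with transition matrix $M$, the new range
contains $M\mathcal W$, and so equals $M\mathcal W$. Therefore
$M^{-1}\PP\subset\mathcal W$, that is,
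\[
e^{t_1L_1}\cdots e^{t_rL_r}\PP\subset\mathcal W
\quad\text{for all }t_j\ge0,\ L_j\in\LL .
\]
Differentiation at zero gives $\RR\subset\mathcal W$. Finally, prolong
the signal to an integer length.
\end{proof}

\subsection{The reduced system}

{\it Proof of Theorem~\ref{th:order}(i):}
Let $\tilde x$ solve
\begin{equation}\label{eq:aux}
\dot{\tilde x}=-L^I\tilde x-\eps L^EHJ_0\tilde x,\qquad\tilde x(0)=Hy^0 .
\end{equation}
The range of $L^E$ lies in $\PP$, so $\tilde x(t)\in\RR$ by
Lemma~\ref{l:spaces}(b). Viewed as linear forms on $\RR$, the columns of
$U$ are a basis of the forms induced by $\OO$. The vector
$\tilde x-VU^\top\tilde x\in\RR$ is annihilated by $U^\top$, so it is
orthogonal to $\OO$. The rows of $U^\top L^I$ and of $J_0$ belong to
$\OO$. Hence $\xi=U^\top\tilde x$ solves \eqref{eq:red}, and
$\hat y=J_0\tilde x$.

Set $Z=\int_0^t\omega(\tilde x)\,ds$ and $A=\int_0^t\osc\tilde x\,ds$.
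Variation of constants in \eqref{eq:aux}, together with \eqref{eq:mix},
gives $Z\le4\eps\tau A$.

Next, \eqref{eq:aux} is the network \eqref{eq:net} with the additional
input $\eps L^E(I-HJ_0)\tilde x$, whose norm is at most
$2\eps\omega(\tilde x)$. In both cases of the statement, for almost every
$s\in[0,t]$ the flow of \eqref{eq:net} over a time $s$ multiplies
oscillations by at most $2^{-\lfloor\eps s/T\rfloor}$. Thus
\[
A\le\frac{2T}{\eps}(1+4\eps Z).
\]
It follows that $Z\le8\tau T+32\eps\tau TZ$, and so $Z\le16\tau T$.
Consequently $\|\tilde x(t)-x(t)\|\le2\eps Z\le32\eps\tau T$. It remains
to add $\|x-HJ_0x\|\le4\eps\tau$. \hfill$\blacksquare$

\section{Minimal order analysis}\label{sec:lower}

We defeat a small model in rounds. In each round, the external weights
first store a vector in the clusters. The model cannot tell two of the
possible vectors apart. The internal weights then turn their difference
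into a displacement of the local agreement.

\subsection{Accumulation of errors}

A \emph{probe} consists of an initial condition $y^0$, integers
$0<h_1<h$, a norm $|\cdot|$ on some $\R^p$, a number $\alpha\in(0,1]$,
and two families of signal pieces. The \emph{writes} are defined on
$[0,h_1)$ and indexed by $v\in[-1,1]^p$. They share the same $L^I$, and
their external weights $b^v$, with Laplacian $L^E_v$, are affine in $v$.
The \emph{reads} are defined on $[h_1,h)$. For all $v,v'$ we require two
properties.

(P1) Whatever signal follows the write,
\[
\int_0^{h_1}\max_k\sum_{i\in\C_k}q_i\sum_j|b^v_{ij}-b^{v'}_{ij}|\,ds
\le|v-v'| .
\]

(P2) There is a read such that, whatever signal follows it, the vector
\[
\Delta=\int_0^{h_1}J\,(L^E_{v'}-L^E_v)Hy^0\,ds
\]
satisfies $\|\Delta\|\ge\alpha|v-v'|$.

A deterministic model is \emph{confused at distance $\gamma$} if, from
every state and every integer time, there are $v,v'$ with
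$|v-v'|\ge\gamma$ whose writes lead to the same state.

\begin{proposition}\label{p:probe}
Let $\eps\le\alpha/(16mh)$. A model that is confused at distance $\gamma$
has worst-case error at least
\[
\frac{\alpha^2\gamma}{64m^2h}-2\eps\tau .
\]
\end{proposition}

\begin{proof}
Choose an integer $N$ such that $\theta=\eps hN$ lies in
$[\alpha/(16m),\alpha/(8m)]$. We construct $N$ rounds of length $h$. In
round $r$, choose a pair $v_r,v_r'$ that confuses the model in its
current state, and follow it with the read given by (P2). The state at
the end of the round does not depend on which of the two writes was used.
After round $N$, continue with a fixed signal.

All $2^N$ signals obtained in this way give the same model output at time
$Nh$. They also have the same internal part, hence the same $J$. Let
$\Delta_r$ be the vector of (P2) in round $r$, and set
\[
S=\eps\sum_r|v_r-v_r'|\ge\frac{\theta\gamma}{h}.
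\]
For some cluster $k$ we have $\eps\sum_r|(\Delta_r)_k|\ge\alpha S/m$.
Exchanging $v_r$ and $v_r'$ changes the sign of $\Delta_r$ and leaves the
other rounds unaffected. We may therefore assume that
\begin{equation}\label{eq:gain}
\Big\|\eps\sum_r\Delta_r\Big\|\ge\frac{\alpha S}{m}.
\end{equation}

Let $x,L^E$ correspond to the writes $v_r$, and $x',L'^E$ to the writes
$v_r'$. Put $z=J(x-x')$. By Lemma~\ref{l:basic} and \eqref{eq:avg},
$x-x'=Hz+\zeta$ with $\|\zeta\|\le8\eps\tau$, and
\[
\dot z=-\eps JL^EHz-\eps JL^E\zeta+\eps J(L'^E-L^E)x' .
\]
Over $[0,Nh]$, the norm of the second term has integral at most
$16\theta\eps\tau$. By (P1), that of the third has integral at most $S$.
Since $JL^EH$ is a Laplacian and $z(0)=0$, we obtain
$\|z\|\le S+16\theta\eps\tau$ on this interval. The integral of the first
term therefore has norm at most $2\theta(S+16\theta\eps\tau)$.

As $\|x'-Hy^0\|\le\theta$, replacing $x'$ by $Hy^0$ changes the integral
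of the third term by at most $2\theta S$, and turns it into
$\eps\sum_r\Delta_r$. Since $\theta\le1/8$, these estimates give
\[
\Big\|z(Nh)-\eps\sum_r\Delta_r\Big\|\le4\theta S+3\eps\tau .
\]
With \eqref{eq:gain}, we find at time $Nh\le1/\eps$ that
\[
\|x-x'\|\ge\|z\|\ge\frac{\alpha S}{2m}-3\eps\tau
\ge\frac{\alpha^2\gamma}{32m^2h}-3\eps\tau .
\]
The model has the same output for both signals. For one of them, its
error is at least half of this distance.
\end{proof}

\subsection{The minimal order}

{\it Proof of Theorem~\ref{th:order}(ii):}
We build a probe with $p=d^*$. Take the internal signal of
Lemma~\ref{l:spaces}(c). Choose inputs $f^1,\dots,f^p$ whose integrals
$z^1,\dots,z^p$ form a basis of a complement of $\RR\cap\OO^\perp$ in
$\RR$, and put $z(v)=\sum_lv_lz^l$.

Let $y^0$ have distinct entries. At each port $i$, select one link
$(i,j)\in\E$ and set
\[
b^v_{ij}(t)=\frac{b^-_{ij}+b^+_{ij}}2
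+\frac{\sum_lv_lf^l_i(t)}{y^0_{k(j)}-y^0_{k(i)}} .
\]
All other external weights, including those of the reads, stay at their
midpoints. After scaling down the $f^l$, the writes are admissible for
all $v\in[-1,1]^p$. Property (P1) holds with $|v|=C_1\|v\|$ for a large
constant $C_1$. By \eqref{eq:J},
\[
\Delta=J(h_1)\,z(v-v').
\]

By Lemma~\ref{l:spaces}(a), there are finitely many internal signals
$\rho$ such that the rows of their matrices $J^\rho(0)$ span $\OO$. The
function $v\mapsto\max_\rho\|J^\rho(0)z(v)\|$ is then a norm. It is
therefore at least $2\alpha|v|$ for some $\alpha\in(0,1]$.

As reads, take the initial pieces of length $h_2=h-h_1$ of these signals.
If the read comes from $\rho$ and has transition matrix $M$, then
$J(h_1)=J(h)M$ and $J^\rho(0)=J^\rho(h_2)M$. By \eqref{eq:avg} and
\eqref{eq:mix},
\[
\|(J(h_1)-J^\rho(0))z(v)\|\le2^{-\lfloor h_2/\tau\rfloor}\omega(z(v)).
\]
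For a large integer $h_2$ this is at most $\alpha|v|$ for all $v$, which
proves (P2). The probe depends neither on $\eps$ nor on the model.

Now take a model of order $d<p$. Its state after a write is a continuous
function of $v$. Apply the Borsuk--Ulam theorem on the boundary of
$[-1,1]^p$. Some $v$ with $\|v\|=1$ leads to the same state as $-v$. The
model is thus confused at distance $2C_1$, and
Proposition~\ref{p:probe} concludes the proof. \hfill$\blacksquare$

{\it Proof of Corollary~\ref{cor}:}
Since $J_0H=I$, Lemma~\ref{l:spaces}(b) shows that the rows of $J_0$ are
independent on $\RR$. Hence $m\le d^*\le n$.

Suppose that $d^*=m$. For each signal there is then a matrix $M$ with
$J(0)=MJ_0$ on $\RR$. Applying both sides to $H$ gives $M=I$. Thus
$J(0)e_i=J_0e_i$ at every port.

Conversely, suppose that the port influences do not depend on the signal.
For any internal transition matrix $\Phi$, the matrices $J(0)\Phi$ and
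$J_0\Phi$ are the initial values of $J$ for two concatenated signals, so
they agree on $\PP$. The spaces $\Phi\PP$ span $\RR$ by
Lemma~\ref{l:spaces}(c). Thus $J(0)=J_0$ on $\RR$, and $d^*=m$ by
Lemma~\ref{l:spaces}(a). For balanced clusters, $q_i=1/|\C_{k(i)}|$.

Part (ii) is proved in the Appendix. \hfill$\blacksquare$

\section{Randomized modeling}\label{sec:rand}

\subsection{A particle model}

We represent the disagreement by signed particles that are born and die,
as in projector Monte Carlo methods \cite{BTA}. Agent $i$ is sampled in
proportion to $\mu_i$. This is a form of sensitivity sampling \cite{LS},
with $\kappa$ as the total sensitivity. It keeps the variance bounded
whatever the future topology turns out to be.

{\it Proof of Theorem~\ref{th:rand}:}
Put
\[
h=\lceil40\tau T/\delta\rceil,\qquad
R=\lceil\kappa(104\Lambda hT/\delta)^2\rceil,
\]
and $t_l=lh$. If $C$ is large, then $16T\eps h\le\delta/4$.

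\emph{Construction.} During $[t_l,t_{l+1})$ the model stores and outputs
a vector $\hat y_l\in[-1,2]^m$, rounded to multiples of $\eps\tau$. The
vector $\hat y_0$ is the rounding of $y^0$. Let
$f(t)=-L^E(t)H\hat y_l$, so that $\|f\|\le3$. The window starts without
particles, and three kinds of events occur:
\begin{itemize}
\item a particle with the sign of $f_i$ appears at $i$ at rate
$\mu_i|f_i|$;
\item each particle at $j$ creates one of the same sign at $i$ at rate
$\mu_ia_{ij}/\mu_j$;
\item each particle at $i$ dies at rate $\sum_ja_{ij}$.
\end{itemize}
Let $Z_i$ be the signed number of particles at $i$, divided by $\mu_i$,
and let $G=J_0Z(t_{l+1})$. If the population of $\C_k$ ever exceeds $R$,
the model discards it for the rest of the window and sets $\tilde G_k=0$.
Otherwise $\tilde G_k=G_k$.

The vector $\hat y_{l+1}$ is the rounding of $\hat y_l+\eps\tilde G$. The
model stops if this vector leaves $[-1,2]^m$. It stores at most $R$
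signed labels and one rounded number per cluster, together with flags.
This gives the stated number of bits.

\emph{One window.} Condition on the past, and first ignore the population
limit. The process is a branching process with immigration and bounded
rates per particle, so its moments are finite. The drift of $Z$ is
$-L^IZ+f$. In the same way, the expected number of particles at $i$ is
$\mu_i\bar z_i$, where $\bar z(t_l)=0$ and
$\dot{\bar z}=-L^I\bar z+|f|$, with the absolute value taken entrywise.
Hence $\bar z_i\le3h$, and the expected rate of births and deaths at $i$
is at most
\[
\mu_i(3+6\Lambda h)\le9\Lambda h\mu_i .
\]

Let $p(s)^\top$ be row $k$ of $J_0\Phi(t_{l+1},s)$. It gives the
influences for the signal that follows $L^I$ until $t_{l+1}$ and equals
$L_0$ afterwards. Therefore $p_i(s)\le\mu_i$. The process
$p^\top Z-\int_{t_l}^sp^\top f$ is a martingale, and an event at $i$
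makes it jump by $\pm p_i/\mu_i$. Consequently
\[
\mathrm{Var}\,G_k\le9\Lambda h\int_{t_l}^{t_{l+1}}
\sum_{i\in\C_k}\frac{p_i^2}{\mu_i}\,ds\le9\Lambda h^2 .
\]
Also $|\Ex G_k|\le3h$, so $\Ex G_k^2\le18\Lambda h^2$. Moreover
$\hat y_l+\eps\Ex G=M_l\hat y_l$, where
\[
M_l=I-\eps\int_{t_l}^{t_{l+1}}J_0\Phi(t_{l+1},s)L^E(s)H\,ds .
\]
This matrix is stochastic, and $\|M_l-I\|\le2\eps h$.

The expected number of births in $\C_k$ is at most $9\Lambda h^2\kappa$.
The limit is thus exceeded with probability at most
$9\Lambda h^2\kappa/R$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
|\Ex\tilde G_k-\Ex G_k|\le13\Lambda h^2\sqrt{\kappa/R}
\le\frac{\delta h}{8T}.
\end{equation}
We also have $\Ex\tilde G_k^2\le18\Lambda h^2$.

\emph{All windows.} Let $y_l=J(t_l)x(t_l)$. By Lemma~\ref{l:basic},
$\|x(t)-Hy_l\|\le5\eps h$ in window $l$. In the identity
$y_{l+1}=y_l-\eps\int JL^Ex$, replace first $x$ by $Hy_l$, and then
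$J(s)$ by $J_0\Phi(t_{l+1},s)$. Using \eqref{eq:mix}, \eqref{eq:J} and
\eqref{eq:avg}, we get
\[
\|y_{l+1}-M_ly_l\|\le10\eps^2h^2+4\eps\tau .
\]

Let $S_l$ be the sum of the conditionally centered vectors
$\eps(\tilde G-\Ex\tilde G)$ over the windows before $t_l$, with no terms
added after a stop. Put $z_l=\hat y_l-y_l-S_l$. Up to and including the
update that causes a stop,
\[
z_{l+1}=M_lz_l+(M_l-I)S_l+\rho_l ,
\]
where, by \eqref{eq:bias} and the size of the rounding,
\[
\|\rho_l\|\le10\eps^2h^2+5\eps\tau+\frac{\eps\delta h}{8T}.
\]
At most $T/(\eps h)$ windows are completed. We sum over them, and add the
initial rounding and the term $5\eps h$. The error is then at most
\[
16T\eps h+\frac\delta4+(1+2T)\max_l\|S_l\|
\le\frac\delta2+3T\max_l\|S_l\| .
\]
Doob's maximal inequality, applied to each coordinate of the martingale
$S_l$, gives
\[
\Pr\Big(\max_l\|S_l\|>\frac{\delta}{6T}\Big)
\le\frac{648\,m\Lambda\eps hT^3}{\delta^2}\le\delta
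\]
when $C$ is large. Outside this event the error is at most $\delta<1$,
and in particular the model does not stop. \hfill$\blacksquare$

\begin{remark}
Under Assumption~\ref{as:3}, take $T=T_0\lceil\log_2(1/\delta)\rceil$ and
freeze the output at time $T/\eps$. By then $\osc x\le\delta$. With
probability at least $1-\delta$, the error is thus at most $2\delta$ for
all $t\ge0$.
\end{remark}

\subsection{The limit of randomization}

We make the influence of a port depend on the parity of many instances of
the index problem of communication complexity \cite{KNR}. The analysis
uses a one-pass case of the streaming XOR lemma \cite{AN}, which we prove
directly, and a hybrid argument as in \cite{KKS}.

{\it Proof of Theorem~\ref{th:randlow}(i):}
Set
\begin{gather*}
D=\lceil\log_2(1/\eps)\rceil,\qquad\ell=\lceil\ln(20(2D+1))\rceil,\\
h=2(2D+1)\ell,\qquad\sigma=1/(20h).
\end{gather*}
For small $\eps$ we have $\eps h\le1/8000$.

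\emph{The network.} Cluster $\C_2$ is a single agent. Cluster $\C_1$ has
two hubs, labeled $0$ and $1$, and $2w$ cells $(i,c)$, where $1\le i\le w$
and $c\in\{0,1\}$. Thus $\kappa\le2w+2\le4w$. Hub $0$ and the agent of
$\C_2$ listen to each other with weights in $[10^{-3},1]$. We take
$y^0=(0,1)$. In the computation we replace the weight $10^{-3}$ by zero,
which changes $x$ by at most $10^{-3}$ on $[0,1/\eps]$.

Every internal topology contains a complete background graph with weights
$\sigma/|\C_1|$. It is therefore strongly connected and contracts
oscillations at rate at least $\sigma$, so we can take $\tau=20h$.

A round has length $h$. During its first half there are no further
internal links, and hub $0$ listens to $\C_2$ with weight $1$. In all
other cases the external weights are at their minimum. The second half
has $2D+1$ phases of length $\ell$, in which links of weight $1$ are
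added to the background. For $r=1,\dots,D$, stage $r$ is specified by a
word $s^r\in\{0,1\}^w$ and an index $I_r$, and has two phases:
\begin{itemize}
\item each cell $(i,c)$ listens to hub $c\oplus s^r_i$;
\item then each hub $c$ listens to cell $(I_r,c)$.
\end{itemize}
In the last phase, all other agents of $\C_1$ listen to hub $0$. The
\emph{parity} of the round is $\bigoplus_rs^r_{I_r}$.

\emph{The slow motion reveals the parity.} Row $i$ of $\Phi(t,s)$ is the
law at time $s$ of a walker that starts from $i$ at time $t$, moves
backward in time, and jumps at the rates given by the internal weights.
Start the walker anywhere in $\C_1$ at the end of a round. With
probability at least
\[
1-\sigma h-(2D+1)e^{-\ell}\ge0.9,
\]
it makes no background jump and follows the added link available to it in
each phase. It then reaches hub $0$, changes hub in stage $r$ exactly
when $s^r_{I_r}=1$, and spends the first half of the round at the hub
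labeled by the parity. By \eqref{eq:J}, the influence of hub $0$ during
that half is at least $0.9$ for parity $0$, and at most $0.1$ for
parity~$1$.

Run $N=\lfloor1/(\eps h)\rfloor$ rounds, all with the same parity. Their
first halves have total length between $0.495/\eps$ and $0.5/\eps$, so
the states in $\C_1$ remain at most $1/2$. By Lemma~\ref{l:basic}, the
value of $(Jx)_1$ at time $Nh$ exceeds $0.22$ for parity $0$, and is at
most $0.05$ for parity $1$. Since $4\eps\tau\le0.01$, the actual states
in $\C_1$ exceed $0.2$ in the first case and are below $0.07$ in the
second. The output of a successful model thus identifies the parity with
probability at least $2/3$.

\emph{A small model cannot find the parity.} Suppose that the model has
$B\le w/6$ bits. Consider one stage from a fixed state, with $s$ and $I$
independent and uniform. Let $\xi$ be the state after its first phase.
The bits $s_i$ are independent, so their mutual informations with $\xi$
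sum to at most $B\ln2$. The inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:index}
\Ex\big|\Ex[(-1)^{s_I}\mid\xi,I]\big|\le\sqrt{2B\ln2/w}\le\frac12 .
\end{equation}

Let $Q^r_c$ be the transition matrix of the model over stage $r$,
conditional on $s^r_{I_r}=c$. Given $(\xi,I)$, the state at the end of
the stage is independent of $s$. Hence \eqref{eq:index} implies
$\|(Q^r_0-Q^r_1)/2\|\le1/2$. For independent stages conditioned on parity
$c$, the transition matrix over the $D$ stages is
\[
\prod_{r=1}^D\frac{Q^r_0+Q^r_1}2+(-1)^c\prod_{r=1}^D\frac{Q^r_0-Q^r_1}2 .
\]
From any state, the two parities therefore give laws at total variation
distance at most $2^{-D}$.

Draw the rounds independently, all conditioned on the same parity.
Changing this parity one round at a time shows that the two final laws
are at distance at most $N2^{-D}\le1/h<1/3$. Success requires a distance
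of at least $1/3$, which is a contradiction. \hfill$\blacksquare$

{\it Proof of Theorem~\ref{th:randlow}(ii):}
Replace each hub and each cell by a block of $\beta$ agents, and let all
agents of hub $0$ be ports. In each phase above, the added links form
disjoint stars whose leaves listen to the center. Replace each star by a
path through all its agents, beginning with the central block. On this
path, an agent listens to its predecessor with weight $1$ and to its
successor with weight $1/K$. Then $a_{ij}\le Ka_{ji}$.

Number the positions on a path by $j=0,1,\dots$, and let $F(j)=K^{j/2}$
and $\lambda=(1-K^{-1/2})^2$. The generator of the walk on the path maps
$F$ to $-\lambda F$ at interior points, and to at most $1-\lambda F$ at
both ends. After time $\ell=\lceil n\ln K/(2\lambda)\rceil$ we thus have
$\Ex F\le2/\lambda$. The walker is then outside the central block with
probability at most $2K^{-\beta/2}/\lambda$. Choose the least $\beta$ for
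which this is at most $1/(20(2D+1))$.

Take $\eps=w^{-2}$, and define $D$, $h$ and $\sigma$ as before, using the
new $\ell$. For fixed $K$ and $w\to\infty$, we have
$\beta=O(\log\log w)$, $n=(2w+2)\beta+1$ and $\tau=20h=O(n\log w)$. In
particular $\eps\tau\to0$. The proof of (i) now applies, with the
influence of hub $0$ summed over its block. It shows that more than
$w/6=\Omega(n/\log\log n)$ bits are needed. \hfill$\blacksquare$

\section{Illustration on dense clusters}\label{sec:ill}

In the network \eqref{eq:dense} the graph is fixed and the clusters are
complete. Inside a cluster, the only asymmetry comes from the gains
$g_i$. For $\eta=0$, two states suffice by Corollary~\ref{cor}(i). We now
treat $\eta>0$.

{\it Proof of Theorem~\ref{th:dense}:}
Write $\nu=n/2$. In an isolated cluster, the largest and the smallest
states move toward the mean at rate at least $1$. The oscillation
therefore decays at least like $e^{-t}$, and we can take $\tau=1$ and
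$\Lambda=2$. In reversed time, \eqref{eq:J} reads
\begin{equation}\label{eq:adj}
q_i'=-g_iq_i+\frac1\nu\sum_{j\in\C_{k(i)}}g_jq_j\le-q_i+\frac2\nu .
\end{equation}
Integrating from arbitrarily late times gives $q_i\le2/\nu$. Thus
$\kappa\le2$.

\emph{Upper bound.} Keep $\lfloor d/2\rfloor$ pairs, run \eqref{eq:dense}
on them alone, and output one state from each cluster. The fraction
$\phi$ of discarded agents is at most $2(1-d/n)$. In the true network,
the mean over the kept agents of a cluster differs from the full mean by
at most $\phi\,\omega(x)\le4\eps\phi$. The kept agents therefore obey the
smaller network with an input of norm at most $8\eps\phi$. On
$[0,1/\eps]$ the error is at most $8\phi+4\eps$.

\emph{A probe.} Take $p=n$, $|v|=\|v\|_1/n$, $y^0=(0,1)$ and $h_1=1$. The
write $v$ has $g_i=1$ and $b_i=(3+v_i)/4$. Property (P1) follows from
$q_i\le2/\nu$. We have $\Delta=J(1)z$, where on each cluster
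\[
z=\pm\tfrac14\big[(1-e^{-1})I+e^{-1}\Pi\big](v-v')
\]
and $\Pi$ replaces each entry by the cluster mean. Since $1-2/e>1/4$, we
get $\|z\|_1\ge\|v-v'\|_1/16$. On one of the two clusters, say $\C_k$,
\[
A:=\frac1\nu\sum_{i\in\C_k}|z_i|\ge\frac{|v-v'|}{16}.
\]

The reads have $b_i=3/4$ and constant gains in $\{1,1+\eta\}$. Consider
the choice with $g_i=1$ exactly where $z_i\ge0$, and the opposite choice.
Their values of $\sum_{i\in\C_k}z_i/g_i$ differ by at least
$\eta\nu A/2$. Let $\pi$ be the probability vector on $\C_k$ proportional
to $1/g_i$. For one of the two choices,
$|\sum_i\pi_iz_i|\ge\eta A/4$.

Use this read for a time $h_2=\lceil\ln(64/\eta)\rceil$. By
\eqref{eq:adj}, during the read the ratios $q_i/\pi_i$ follow the
dynamics of the isolated cluster in reversed time. They lie in $[0,4]$,
and their mean under $\pi$ is $1$. Therefore
\[
|q_i(1)-\pi_i|\le4e^{-h_2}\pi_i\le\frac{\eta}{8\nu}.
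\]
This gives $\|\Delta\|\ge\eta A/8$, so (P2) holds with $\alpha=\eta/128$
and $h=1+h_2$. Put $c_\eta=\alpha^2/(128h)$ and
$\eps_\eta=\alpha/(32h)$. By Proposition~\ref{p:probe}, confusion at
distance $\gamma$ forces an error of at least $c_\eta\gamma/2-2\eps$.

\emph{Models of order $d$.} We use the parametrization of Hobby and Rice
\cite{HR}. For $s\in S^d$, cut $[0,n]$ into consecutive intervals of
lengths $ns_0^2,\dots,ns_d^2$. Consider the function equal to
$\mathrm{sign}\,s_l$ on interval $l$, and let $v_i(s)$ be its mean over
$[i-1,i]$. The map $s\mapsto v(s)$ is continuous and odd, and at least
$n-d$ entries of $v(s)$ equal $\pm1$. By the Borsuk--Ulam theorem, a
model of order $d$ is confused at distance $2(1-d/n)$.

\emph{Models with $n/4$ bits.} At least $2^{3n/4}$ vectors
$v\in\{-1,1\}^n$ lead to a common state. A Hamming ball of radius $n/5$
has at most $2^{0.73n}$ points. Two of these vectors therefore differ in
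more than $n/5$ entries, and the model is confused at distance $2/5$.
\hfill$\blacksquare$

\section{Conclusion}

For directed networks whose weights vary on the fast time scale,
time-scale separation does not by itself give a small causal model. Under
Assumptions~\ref{as:1} and~\ref{as:2}, a continuous deterministic model
with vanishing error needs exactly $d^*$ states, and $d^*$ can be the
full dimension even with two internal topologies. Randomization saves an
exponential amount of memory on the dense network, but it does not help
in general. Two questions remain open. One is the minimal order when the
external weights are constant or tied to the internal ones. The other is
the optimal randomized memory of an individual network, which we have
determined only in the worst case and up to logarithmic factors.

\appendix

This Appendix contains the two proofs that were postponed.

{\it Proof of Lemma~\ref{l:mix}:}
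We use the ordered weighted sum of \cite{HT}. Consider a consensus system
on $\nu$ agents in which the weight across every cut, in either
direction, is at least $c>0$ and at most $K$ times the weight in the
opposite direction. Order the states as $x_{(1)}\le\dots\le x_{(\nu)}$,
and set $W=\sum_l(2K)^{-l}x_{(l)}$.

At almost every time, agents with equal states have equal derivatives, so
$W$ can be differentiated using any ordering valid at that time. Let
$A_l$ be the total weight with which the lowest $l$ agents listen to the
others. Writing each difference of states as a sum of consecutive gaps,
we obtain
\begin{align*}
\dot W&\ge\sum_{l<\nu}(x_{(l+1)}-x_{(l)})A_l
\big[(2K)^{-l}-K(2K)^{-l-1}\big]\\
&\ge\frac c2(2K)^{-\nu}\osc x .
\end{align*}
The function $W$ can increase by at most the initial oscillation, and the
oscillation is nonincreasing. It is therefore halved within time
$4(2K)^\nu/c$.

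By compactness and strong connectivity, the isolated clusters satisfy
these conditions with uniform $c$ and $K$. This proves \eqref{eq:mix}.
Now let Assumption~\ref{as:3} hold, and consider a cut of the whole
network. If it splits a cluster, its two weights lie between positive
constants. Otherwise they lie between positive constants times $\eps$.
The conditions thus hold with $K$ independent of $\eps$ and $c$
proportional to $\eps$. \hfill$\blacksquare$

{\it Proof of Corollary~\ref{cor}(ii):}
Both $\RR$ and $\OO$ are direct sums over the clusters, and singleton
clusters are trivial. Consider a cluster of size $\nu\ge2$, with weights
$a$, Laplacian $L$ and selected link $(i,j)$. We show that both spaces
contain all of $\R^\nu$ for $a$ outside the zero set of a nonzero
polynomial.

\emph{The space $\RR$.} Let $p$ be a port. It suffices to show that the
polynomial $\det[e_p,Le_p,\dots,L^{\nu-1}e_p]$ in the weights is not
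identically zero. Choose a spanning tree with root $p$ in which every
other agent $v$ listens to its parent. Give its links distinct positive
weights $w_v$, set all other weights to zero, and put $w_p=0$.

The eigenvalues of $L$ are then the distinct numbers $w_v$. A left
eigenvector $z$ for $w_v$ is supported on the path from $v$ to $p$. It is
given by $z_v=1$ and
\[
z_{c'}=\frac{z_cw_c}{w_{c'}-w_v},
\]
where $c'$ is the parent of $c$. Thus $z_p\ne0$ for every left
eigenvector, and the determinant is nonzero by the Hautus test. There are
only finitely many possible ports.

\emph{The space $\OO$.} Let $\chi(s,a)=s^{-1}\det(sI+L)$. This is a
homogeneous polynomial of degree $\nu-1$, monic in $s$, and its
coefficient of $s^{\nu-2}$ is the sum of all the weights. It has degree
exactly one in the group of weights of each row.

We claim that $\chi$ is irreducible. Suppose that $\chi=fg$. Both factors
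are homogeneous, and the weights of each row occur in exactly one of
them. Let $A$ be the set of rows that occur in $f$. Every monomial of
$\chi(0,a)$ then has degree $\deg f$ in the weights of these rows.

By the matrix-tree theorem, $\chi(0,a)$ is the sum, over all rooted
spanning trees, of the product of their weights. By strong connectivity,
for each agent $v$ it contains a monomial with one weight from every row
other than $v$. The degree of this monomial in the weights of $A$ is
$|A|-1$ if $v\in A$, and $|A|$ otherwise. Hence $A$ is empty or contains
all rows, and $\deg f$ is $0$ or $\nu-1$. This proves the claim.

The derivative $\partial\chi/\partial a_{ij}$ is monic of degree $\nu-2$
in $s$. By the claim and Gauss's lemma, its resultant with $\chi$ with
respect to $s$ is a nonzero polynomial in $a$. Where this resultant does
not vanish, the transfer function
\[
(e_i-e_j)^\top(sI+L)^{-1}e_i=\frac{\partial\chi/\partial a_{ij}}{\chi}
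\]
has McMillan degree $\nu-1$. The vectors $(L^\top)^l(e_i-e_j)$, $l\ge0$,
then span a space of dimension at least $\nu-1$, which must be
$\1^\perp$.

Finally, $\OO$ contains the positive left null vector $q$ of $L$. The
second Laplacian is $L'=L+\lambda e_i(e_i-e_j)^\top$ with $\lambda\ne0$,
so $\OO$ also contains
\[
L'^\top q=\lambda q_i(e_i-e_j).
\]
It therefore contains both $\1^\perp$ and $q$, and hence all of
$\R^\nu$. \hfill$\blacksquare$

\end{document}
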